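# Hiding the experts in Mixture-of-Experts: Statistical and Computational Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The experts of a softmax-gated Mixture-of-Experts (MoE) with Gaussian inputs are visible in low-order cross-moments, however large the gating vectors are, provided that these vectors are orthogonal to the experts. Makkuva, Oh, Kannan and Viswanath proved this, and suggested that orthogonality is needed only for the analysis. We show that it cannot be dropped. We construct mixtures of unit-norm linear experts, without intercepts, whose output is independent of the input up to an exponentially small error.

With gating vectors of norm at most $R$, finding even a low-dimensional subspace close to one expert takes $e^{\Theta(R^2)}$ samples, up to polynomial factors. The threshold for polynomial sample complexity is therefore $R\asymp\sqrt{\log d}$. When the noise is small, polynomially many samples identify an expert. Nevertheless, statistical query algorithms need $2^{d^{\Omega(1)}}$ resources, even for pairwise separated experts. Finally, for some of the activations that the original algorithm allows, two orthonormal experts and an arbitrarily small gate already defeat any prescribed polynomial bound on statistical query complexity.

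## 1. Introduction

This paper concerns the limits of learning the Mixture-of-Experts (MoE) model of Jacobs et al. (1991). Given an input $x\in\mathbb R^d$, a $k$-MoE generates a label according to

$$P_{y|x}=\sum_{i=1}^k p_i(x)\,\mathcal N\big(y\,|\,g(\langle a_i,x\rangle),\sigma^2\big),\qquad p_i(x)=\frac{e^{\langle w_i,x\rangle}}{\sum_j e^{\langle w_j,x\rangle}}. \tag{1}$$

In words, the gate draws an index $z$ with probabilities $p_i(x)$. The chosen expert computes the *pre-activation* $S=\langle a_z,x\rangle$, and we observe $g(S)$ plus noise. The $a_i$ are the regressors and the $w_i$ are the gating vectors.

Makkuva et al. (2019) showed that the regressors can be learned with no knowledge of the gate. They correlate polynomials of $y$ with Hermite tensors of $x$. If the gating vectors are orthogonal to the regressors, the gate enters these moments only through the weights $\mathbb E[p_i(x)]$. Their method also worked in experiments with non-orthogonal gates, and they regarded the assumption as an artifact of the proof. This raises the following question:

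*Does every softmax gate leave a trace of the experts that an efficient algorithm can find?*

The answer is no. Our contributions are as follows.

**1) A sharp threshold.** We study the weak task of finding a subspace of dimension $2k$ that is close to at least one regressor. Under orthogonality it takes polynomial time for every gating norm $R$. Without orthogonality, for linear and ReLU experts, it takes polynomial time if $R=O(\sqrt{\log d})$ and superpolynomially many samples if $R/\sqrt{\log d}\to\infty$ (Theorems 1 and 2). For polynomially large $R$, linear and sigmoid experts need $\exp(k^{\Omega(1)})$ samples.

**2) Computational gaps.** We construct pairwise separated regressors, and a gate, for which the task is exponentially hard in the statistical query (SQ) model. The same parameters work for the linear, sigmoid and ReLU activations. For linear experts at small noise, polynomially many samples suffice, so the obstacle is computational (Theorem 3). For specially chosen valid activations, two orthonormal experts already give lower bounds of arbitrarily large polynomial degree (Theorem 4).

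**3) Gates that cancel the input.** Our main tool is a softmax gate under which the law of $S$ hardly depends on $x$. It uses no intercepts, either in the gate or in the experts.

**Related work.** Later global guarantees for MoE also rely on geometric structure. Examples are orthogonal parameters (Makkuva et al., 2020; Liao & Kyrillidis, 2025) and clustered inputs (Kawata et al., 2025; Candocia et al., 2026). Mixtures of linear regressions, which have no gate, can be learned in total variation in polynomial time at every noise level (Cao et al., 2026). There is also a polynomial-time algorithm for regression with self-selection (Zhou, 2026).

The closest lower bounds are of two kinds. Nguyen et al. (2023; 2024) show that an interaction between gating and expert parameters slows down estimation in over-specified models with intercepts. Those are local rates for a fixed dimension and a fixed number of experts. In contrast, our instances hide every regressor at constant accuracy. Diakonikolas et al. (2023) use spherical designs to prove SQ lower bounds for ungated mixtures of linear classifiers, and name mixtures of experts as a possible further application. For ungated linear regressions, however, a second moment reveals the span of the regressors. Here the cancellation has to come from the gate.

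We borrow several ideas. The SQ argument is the correlation method of Feldman et al. (2017), in the hidden-subspace form of Diakonikolas et al. (2017). The closeness of Gaussian lattice sums to integrals is the smoothing phenomenon of Micciancio & Regev (2007). Theorem 2 uses a second moment with a transformed label, as do Li (1992) and Chen et al. (2021). Theorem 4 is in the spirit of the links with large generative exponent of Damian et al. (2024; 2025).

**Notation.** We write $\gamma_d=\mathcal N(0,I_d)$ and $\mathcal S_2(x)=xx^\top-I$. The variable $Z$ is standard normal and independent of everything else, $\Phi$ is its distribution function, and $H_i$ is the $i$-th Hermite polynomial. Distances between laws are in total variation. The parameter $L$ is always sufficiently large. Implicit constants are absolute, except that they may depend on $\sigma$ and $\delta$ in statements that fix them. We do not normalize $w_k=0$; doing so at most doubles $R$.

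## 2. Constructions

We first explain why two natural attempts fail for linear experts.

**Issues with silencing the experts.** For ReLU, take orthonormal $a_i$ and $w_i=-Ra_i$. The gate almost always picks an expert with a negative pre-activation, so the label is pure noise. A linear expert discards nothing, and this example has no analogue for it.

**Issues with hard gates.** If the gate is an exact argmax, then $S$ is a positively homogeneous function of $x$. Integrating in polar coordinates gives $\mathbb E[S^2(\|x\|^2-d)]=2\,\mathbb E[S^2]$, so a second moment detects the model. The randomness of the softmax must therefore be used to cancel the length of $x$ as well as its direction.

### 2.1 The proposed construction

Consider $x\in\mathbb R^3$, with one expert for each unit vector $a$. Suppose that $a$ is selected with density proportional to $q(\langle a,x\rangle)$, where $q$ is a narrow bump at zero. By Archimedes' theorem, a coordinate of a uniform point on a sphere in $\mathbb R^3$ is uniformly distributed. Hence $S$ has density proportional to $q$ on $[-\|x\|,\|x\|]$. Unless $\|x\|$ is small, this law hardly depends on $x$.

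We turn this picture into a model of the form (1) in three steps. Throughout, $r=3\sqrt L$ and $1\le u_0\le r$.

#### Step 1: Making a bump out of linear gates

A sum of exponentials is log-convex, so it cannot be a bump. It can be a bump times a fast-growing radial function, and the softmax normalization removes the radial factor. To build such a sum without intercepts, we use a positive input coordinate $u$ in place of a constant.

A *template* is a pair $(v,c)\in\mathbb R^3\times\mathbb R$, and its *size* is $\|v\|+|c|$. A list of $J$ templates defines

$$F(s,u)=\sum_{i=1}^J e^{\langle v_i,s\rangle+c_iu},\qquad s\in\mathbb R^3 .$$

Draw $s$ from the sphere of radius $\rho$ with density proportional to $F(s,u)$, and let $Q_{\rho,u}$ be the law of $s_1$. Call $(\rho,u)$ *admissible* if $u_0\le u\le\rho\le r$. We need $Q_{\rho,u}$ to be nearly the same for all admissible pairs.

**Lemma 1 (Few templates).** *Let $u_0=1$. There are $\mathrm{poly}(L)$ templates of size $\mathrm{poly}(L)$ such that every admissible $Q_{\rho,u}$ is within $O(e^{-L})$ of the law $Q$ with density $\frac L\pi\operatorname{sech}(Ls)$.*

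**Lemma 2 (Short templates).** *Fix $\sigma>0$ and $\delta\in(0,1)$, and let $u_0=\sqrt{\delta L}/2$. There are at most $e^{\delta L}\mathrm{poly}(L)$ templates of size $O(\sqrt L)$, and a law $P_0$, such that every admissible $Q_{\rho,u}*\mathcal N(0,\sigma^2)$ is within $O(e^{-L})$ of $P_0$.*

#### Step 2: Finding a positive coordinate

A single Gaussian coordinate is often negative, so we let the gate search among many. Choose $n\le e^L$ with $\Phi(2u_0)^n\le e^{-L}$. Split $x\in\mathbb R^{3n}$ into blocks $x_1,\dots,x_n\in\mathbb R^3$, and let $u_\ell$ be the first coordinate of $x_\ell$. If the templates have size at most $R_0$, put

$$M=\frac{2R_0r+2L}{u_0},\qquad R=R_0+M .$$

For each block $\ell$, template $i$ and rotation $U\in SO(3)$, define a regressor and a gating vector supported on block $\ell$:

$$a=Ue_1,\qquad w=Uv_i+(c_i+M)e_1 . \tag{2}$$

Writing $s=U^\top x_\ell$, we have $\langle a,x\rangle=s_1$ and $\langle w,x\rangle=\langle v_i,s\rangle+(c_i+M)u_\ell$. The term $Mu_\ell$ steers the gate to an admissible block. The choice among admissible blocks may depend on $x$ in a complicated way. This does no harm, because they all produce nearly the same output law.

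#### Step 3: Using finitely many experts

A finite set $\mathcal U\subset SO(3)$ is a *$T$-design* if averaging over it agrees with the Haar integral for all polynomials of degree at most $T$ in the matrix entries. Let $T=\lceil(Rr)^3\rceil$. For each template $i$, restrict $U$ in (2) to a $T$-design $\mathcal U_i$, with all these designs of the same cardinality. The result is a $k$-MoE.

**Lemma 3 (From templates to a mixture).** *The designs can be chosen so that $3n\le k=O(nJT^3)$ and the regressors are at pairwise distance $\Omega(1/(kT))$. The regressors have norm one, the gating vectors have norm at most $R$, and the following hold.*

*(a) Fix $\sigma>0$ and let $g$ be linear or sigmoid. Suppose that for every admissible pair, the law of $g(S)+\sigma Z$ with $S\sim Q_{\rho,u}$ is within $\eta$ of $P_0$. Then the law of $(x,y)$ is within $\eta+O(e^{-L})$ of $\gamma_{3n}\otimes P_0$.*

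*(b) Suppose that every admissible $Q_{\rho,u}$ is within $\eta$ of $Q$. Let $x'=(x+x'')/\sqrt2$, where $x''\sim\gamma_{3n}$ is independent. Then the law of $(x',S)$ is within $\eta+O(e^{-L})$ of $\gamma_{3n}\otimes Q$.*

Part (b) needs no label noise. It is the source of the computational lower bound.

## 3. Theoretical analysis

The assumptions of Makkuva et al. (2019) are the following.

1. The input is $x\sim\gamma_d$.
2. For all $i$, $\|a_i\|=1$ and $\|w_i\|\le R$.
3. (a) The $a_i$ are linearly independent. (b) Each $w_i$ is orthogonal to all the $a_j$.
4. The activation is *valid*. That is, for $j=2,3$ there is a monic polynomial $\mathcal P_j$ of degree $j$ such that $\mathbb E[\mathcal P_j(Y)H_i(Z)]$ is zero for $1\le i<j$ and nonzero for $i=j$. Here $Y|Z\sim\mathcal N(g(Z),\sigma^2)$.

Assumption 4 is their condition rewritten by Stein's identity. It holds for the linear, sigmoid and ReLU activations. All models below satisfy Assumptions 1 and 2.

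An algorithm **$\varepsilon$-locates an expert** if it outputs a subspace $E$ of dimension at most $2k$ with $\operatorname{dist}(a_i,E)\le\varepsilon$ for at least one $i$. Any algorithm that recovers the regressors, or their span, does this.

**Remark (The orthogonal case).** Under Assumption 3(b), Theorem 1 of Makkuva et al. (2019) gives

$$\mathbb E[\mathcal P_2(y)\mathcal S_2(x)]=c\sum_i\mathbb E[p_i(x)]\,a_ia_i^\top,\qquad c\ne0 .$$

The proof of this identity does not use 3(a). Estimate the matrix to operator-norm error $\eta$, and let $E$ be spanned by the $k$ eigenvectors with the largest absolute eigenvalues. The most likely expert then satisfies $\operatorname{dist}(a_i,E)^2\le2k\eta/|c|$. For the three standard activations, or any fixed bounded valid one, the task therefore takes $\mathrm{poly}(d,k,1/\varepsilon)$ time. This holds regardless of $R$ and of the separation or conditioning of the regressors.

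Given a model on $\mathbb R^m$, its *planted version* $P_V$ has parameters $(Va_i,Vw_i)$, where $V$ is a uniformly random $d\times m$ matrix with orthonormal columns.

**Theorem 1 (Sample lower bound).** *Fix $\sigma>0$ and $\delta\in(0,1)$. There is a constant $C$ such that, for all large $L$, in each case below there is a $k$-MoE on some $\mathbb R^m$, $m\le k$, whose law is within $Ce^{-L}$ of a product $\gamma_m\otimes P_0$.*

*(a) $g$ is linear, $k\le e^{\delta L}$ and $R\le C\sqrt L$.*

*(b) $g$ is ReLU, $k\le e^{\delta L}$, $R\le C\sqrt L$, and the regressors are orthonormal.*

*(c) $g$ is linear or sigmoid, and $k,R\le L^C$.*

*For $d\ge600k$, any estimator with $N$ samples from $P_V$ $\frac12$-locates an expert with probability at most $CNe^{-L}+2e^{-d/64}$.*

*Proof (Sketch).* Cases (a) and (c) combine Lemma 3(a) with Lemmas 2 and 1, respectively. Case (b) is the silencing example. Samples from a product law carry no information about $V$. Complete proofs of all the theorems are in Appendix C. ∎

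The dependence on $R$ in cases (a) and (b) is optimal.

**Theorem 2 (Matching upper bound).** *Let $g$ be linear or ReLU, $R\ge1$, $\varepsilon\in(0,1]$ and $\lambda=5R/\varepsilon$. Average $e^{\lambda y}\mathcal S_2(x)$ over $d^4\exp(C(1+\sigma^2)R^2/\varepsilon^2)$ samples, where $C$ is an absolute constant. With probability at least $0.9$, the span of the $2k$ eigenvectors with the largest absolute eigenvalues $\varepsilon$-locates an expert.*

*Proof (Sketch).* By Stein's identity, the population matrix is an expected Hessian. The exponential transform multiplies each regressor in this Hessian by $\lambda$, while the gate contributes vectors of length at most $2R$. The gate therefore cannot cancel all the regressors. ∎

**Corollary 1 (Threshold).** *Fix $\sigma>0$ and let $g$ be linear or ReLU. Consider models that satisfy every assumption except 3(b). If $R=O(\sqrt{\log d})$, an expert can be $\frac12$-located in $\mathrm{poly}(d)$ time. If $R/\sqrt{\log d}\to\infty$, no estimator does so from $\mathrm{poly}(d)$ samples. No sample bound of the form $\mathrm{poly}(d,k)\,e^{o(R^2)}$ holds.*

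In Theorem 1 the label noise blurs neighboring experts together. With much smaller noise an expert becomes identifiable, but it remains hard to find.

An SQ algorithm with tolerance $\tau$ adaptively submits functions $f(x,y)\in[-1,1]$ and receives $\mathbb Ef$ up to an adversarial error of at most $\tau$. This model covers moment estimation, as well as gradient and EM iterations that use approximate expectations of bounded statistics.

**Theorem 3 (Exponential SQ lower bound).** *There is an absolute constant $C$ such that, for all large $L$, there are parameters of a $k$-MoE on $\mathbb R^m$ with*

$$m\le k\le L^C,\qquad R\le L^C,\qquad \min_{i\ne j}\|a_i-a_j\|\ge L^{-C},$$

*for which the following hold whenever $d\ge600k$.*

*(a) Let $|g(s)|\le1+|s|$ and $e^{-L}\le\sigma\le1$. Any SQ algorithm that makes $q$ queries to $P_V$ with tolerance $e^{-L}$ $\frac12$-locates an expert with probability at most $(q+1)e^{-d/100}$.*

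*(b) If $g$ is linear and $0<\sigma\le\varepsilon/(4k^2)$, then $O(dk^2)$ samples suffice to find a vector within $\varepsilon$ of a regressor, with probability at least $0.9$.*

*Proof (Sketch).* By Lemmas 1 and 3(b), the label is almost independent of a noisy copy of the input. Two random plantings are therefore almost uncorrelated, and a query can detect only a tiny fraction of them. For (b), search exhaustively for the hyperplane that fits the most samples. ∎

Taking $L=d^{c}$ for a small constant $c$, an SQ algorithm needs $e^{\Omega(d)}$ queries or tolerance below $e^{-d^c}$. Taking $L=\log^2d$ gives a superpolynomial lower bound with only polylogarithmically many experts.

**Remark (Linear independence).** Since $k\le d$, an arbitrarily small perturbation on the unit sphere makes the regressors linearly independent. For $\sigma>0$ and continuous $g$, this changes the law by an arbitrarily small amount. Theorems 1 and 3 therefore also hold under Assumption 3(a), after doubling the tolerance. Except in Theorem 1(b), we do not obtain well-conditioned regressors.

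Our last result has orthonormal regressors and a small gate, at the price of a specially chosen activation.

**Theorem 4 (Two experts).** *For all $\varepsilon>0$ and $A\ge1$ there is a valid activation $g:\mathbb R\to\{0,1,2,3\}$ with the following property. Let*

$$a_1=e_1,\quad a_2=e_2,\quad w_1=\varepsilon(e_1-e_2),\quad w_2=0 .$$

*For every $\sigma$ and all large $d$, any SQ algorithm that makes $q$ queries to $P_V$ with tolerance $d^{-A}$ $\frac12$-locates an expert with probability at most $(q+1)e^{-\sqrt d/10}$.*

*Proof (Sketch).* Hiding the low-order moments imposes finitely many linear constraints on the level sets of $g$. For any $\varepsilon>0$, the constraints that ensure validity are linearly independent of these. Both sets of constraints can therefore be met. ∎

## 4. Discussion

The guarantee of Makkuva et al. (2019) for the regressors is uniform over the gate. We have shown that this uniformity depends on orthogonality. Without it, even the weakest form of recovery has polynomial sample complexity only up to gating norm $\Theta(\sqrt{\log d})$.

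Our instances are worst-case, so they are consistent with the good behavior observed for randomly drawn gates. Theorem 1 applies to all estimators, whereas Theorems 3 and 4 concern SQ algorithms. We have not determined whether a gate can hide well-conditioned *linear* experts.

---

# Appendix

**Organization.**

- Appendices A and B collect tools for lower bounds and for quadrature.
- Appendix C proves the results of Section 3 from Lemmas 1–3.
- Appendices D, E and F prove those three lemmas.

## A. Toolbox for lower bounds

**Lemma 4.** *Let $W$ be a fixed $d\times m'$ matrix with orthonormal columns, and let $V$ be a uniformly random $d\times m$ one. Then*

$$\mathbb P[\|W^\top V\|>\theta]\le2\cdot9^{m+m'}e^{-d\theta^2/8}.$$

*For $\theta=\frac12$ and $m+m'\le d/200$, this is at most $2e^{-d/64}$.*

*Proof.* Take $\frac14$-nets of the two unit spheres, of sizes at most $9^m$ and $9^{m'}$. The norm is at most twice the maximum of $|\langle Wb',Vb\rangle|$ over the nets. Each such term exceeds $\theta/2$ with probability at most $2e^{-d\theta^2/8}$, by the spherical cap bound. ∎

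Suppose that $m\le k\le d/600$ and that $E$ is a subspace of dimension at most $2k$, independent of $V$. Then Lemma 4 gives

$$\mathbb P\big[\operatorname{dist}(Va_i,E)\ge\sqrt3/2\text{ for all }i\big]\ge1-2e^{-d/64}. \tag{3}$$

For the next lemma, let $x\sim\gamma_m$, and let $y$ have conditional density $p(y|x)$ with respect to a measure $\mu$. Let $P_0$ have density $p_0$. Put

$$\Delta(x,y)=p(y|x)-p_0(y),\qquad \tilde\Delta(x',y)=\mathbb E[\Delta(x,y)\,|\,x'],$$

where $x'=\sqrt\theta\,x+\sqrt{1-\theta}\,x''$ with $x''\sim\gamma_m$ independent, and $y$ is held fixed in the expectation. Fix a set $\mathcal Y$ of labels with $\mu(\mathcal Y)=\Lambda<\infty$. Norms are taken in $L^2(\gamma\otimes\mu|_{\mathcal Y})$.

**Lemma 5.** *Suppose that $\mathbb P[y\notin\mathcal Y]+P_0(\mathcal Y^c)\le\tau/2$ and $\|\tilde\Delta\|^2\le\tau^2/(8\Lambda)$. If $m\le k\le d/600$, an algorithm that makes $q$ queries of tolerance $\tau$ $\frac12$-locates an expert of $P_V$ with probability at most*

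$$q\cdot\frac{8\Lambda\|\Delta\|^2}{\tau^2}\cdot\mathbb P[\|W^\top V\|>\theta]+2e^{-d/64},$$

*where $W$ is any fixed $d\times m$ matrix with orthonormal columns.*

*Proof.* Write $\Delta_V(x,y)=\Delta(V^\top x,y)$. Let $\Delta_j$ be the coefficient tensor of degree $j$ in the orthonormal Hermite expansion of $\Delta$ in $x$. If $\|V^\top V'\|\le\theta$, then

$$|\langle\Delta_V,\Delta_{V'}\rangle|=\Big|\sum_j\langle\Delta_j,(V^\top V')^{\otimes j}\Delta_j\rangle\Big|\le\sum_j\theta^j\|\Delta_j\|^2=\|\tilde\Delta\|^2 .$$

Fix a query $f$. Call $V$ *bad* if the expectations of $f$ under $P_V$ and $\gamma_d\otimes P_0$ differ by more than $\tau$. A bad $V$ satisfies $|\langle f,\Delta_V\rangle|>\tau/2$.

Suppose that $V_1,\dots,V_K$ are bad and $\|V_i^\top V_j\|\le\theta$ for $i\ne j$. With suitable signs, Cauchy–Schwarz gives

$$\frac{K^2\tau^2}4\le\|f\|^2\,\Big\|\sum_i\pm\Delta_{V_i}\Big\|^2\le\Lambda K\|\Delta\|^2+\frac{K^2\tau^2}8 .$$

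Hence $K\le8\Lambda\|\Delta\|^2/\tau^2$. Take a maximal such family. Every bad $V$ has $\|V_i^\top V\|>\theta$ for some $i$. So the bad set has probability at most $K\,\mathbb P[\|W^\top V\|>\theta]$.

Now answer every query with its expectation under $\gamma_d\otimes P_0$. The resulting queries and output are independent of $V$. The answers are legal unless $V$ is bad for one of the $q$ queries. A union bound and (3) finish the proof. ∎

## B. Toolbox for quadrature

Poisson summation states that, for $t>0$ and $\zeta\in\mathbb C$,

$$\sum_{j\in\mathbb Z}e^{j\zeta-tj^2}=\sqrt{\pi/t}\,\sum_{l\in\mathbb Z}e^{(\zeta+2\pi\mathrm il)^2/(4t)}. \tag{4}$$

For $t\le1/(2L)$, uniformly in real $\zeta$, it follows that

$$\sum_{j\in\mathbb Z}e^{j\zeta-tj^2}=\sqrt{\pi/t}\;e^{\zeta^2/(4t)}\big(1+O(e^{-L})\big). \tag{5}$$

**Lemma 6.** *For every integer $T\ge2$ there is a $T$-design in $SO(3)$ with at least $3$ and at most $O(T^3)$ elements, at pairwise operator-norm distance $\Omega(1/T)$.*

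*Proof.* By Bondarenko et al. (2015), there is a set $X$ of $O(T^2)$ unit vectors in $\mathbb R^3$, at pairwise distance $\Omega(1/T)$, whose average agrees with the spherical average for all polynomials of degree at most $2T$. For each $a\in X$, take the rotations with columns $(a,b,a\times b)$, where $b$ runs over $T+1$ equally spaced unit vectors orthogonal to $a$. The cardinality and separation are as claimed.

For a polynomial of degree at most $T$ in the entries, the average over these $b$ equals the average over the whole circle. On that circle the odd moments of $b$ vanish, and the moments of order $2j$ are polynomials of degree $j$ in the entries of $I-aa^\top$. The circle average is therefore a polynomial in $a$ of degree at most $2T$, which $X$ integrates exactly. ∎

The next lemma approximates a power by a sum of exponentials. It allows the error to be much smaller than the ratio of the smallest coefficient to the largest. This is what gives error $e^{-L}$ with only $e^{\delta L}$ experts.

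**Lemma 7.** *Let $2\le\alpha\le D$ be integers. There are $t_1,\dots,t_D$ and $b_1,\dots,b_D$ with*

$$\frac{(\alpha-1)^2}{8D}\le t_j\le6D,\qquad \Big(\frac{6eD}\alpha\Big)^{-\alpha}\le b_j\le\Big(\frac{6eD}\alpha\Big)^{\alpha},$$

*such that for all $\nu\ge1$,*

$$\Big|\nu^\alpha\sum_jb_je^{-\nu t_j}-1\Big|\le(4\nu)^\alpha e^{-D/\nu}.$$

*Proof.* Let $(t_j,\lambda_j)$ be the nodes and weights of the $D$-point Gauss rule for the density $t^{\alpha-1}e^{-t}/(\alpha-1)!$. Set $b_j=\lambda_je^{t_j}$.

Let $\mathsf L_i$ be the Laguerre polynomials with parameter $\alpha-1$. Their squared norms under this density are $N_i=\binom{i+\alpha-1}{i}$. We use the following classical facts (DLMF, §3.5 and Chapter 18).

- The rule is exact up to degree $2D-1$, and $1/\lambda_j=\sum_{i<D}\mathsf L_i(t_j)^2/N_i$.
- The rule underestimates the integral of a function whose derivative of order $2D$ is nonnegative. In particular, $\sum_j\lambda_je^{\theta t_j}\le(1-\theta)^{-\alpha}$ for $0\le\theta<1$.
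- For $t\ge0$, $|\mathsf L_i(t)|\le N_ie^{t/2}$.
- For $0\le z<1$, $\sum_i\mathsf L_i(t)z^i=(1-z)^{-\alpha}e^{-tz/(1-z)}$.
- The nodes are the eigenvalues of the symmetric tridiagonal matrix with diagonal entries $2i+\alpha$ for $0\le i<D$, and off-diagonal entries $\sqrt{i(i+\alpha-1)}$ for $1\le i<D$.

*Nodes.* Use $\sqrt{ab}=\frac{a+b}2-\frac{(\sqrt a-\sqrt b)^2}2$. The off-diagonal entries in row $i$ then sum to at most $2i+\alpha-(\alpha-1)^2/(8D)$. Gershgorin's theorem gives both bounds on $t_j$.

*Coefficients.* Taking $\theta=1-\alpha/(6D)$ gives $b_j\le e^\alpha\lambda_je^{\theta t_j}\le(6eD/\alpha)^\alpha$. In the other direction,

$$1/b_j\le\sum_{i<D}N_i=\binom{D+\alpha-1}{\alpha}\le(2eD/\alpha)^\alpha .$$

*Error.* With $z=1-1/\nu$, the generating function reads $\nu^\alpha e^{-(\nu-1)t}=\sum_iz^i\mathsf L_i(t)$. Apply the Gauss rule to both sides. The term $i=0$ gives $1$, and the terms $1\le i<2D$ vanish. The remaining terms total at most

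$$2^\alpha\sum_{i\ge2D}N_iz^i\le2^\alpha z^D(1-\sqrt z)^{-\alpha}\le(4\nu)^\alpha e^{-D/\nu}. \qquad∎$$

## C. Proofs of Section 3

### C.1 Proof of Theorem 1

(a) Use the templates of Lemma 2 and $n=\lceil e^{\delta L}\rceil$ blocks. Since $1-\Phi(\sqrt{\delta L})=e^{-\delta L/2-o(L)}$, the requirement $\Phi(2u_0)^n\le e^{-L}$ holds. Both $R_0$ and $M$ are $O(\sqrt L)$, so $R=O(\sqrt L)$ and $T=\mathrm{poly}(L)$. Lemma 3(a) gives the required model with $k\le e^{2\delta L}\mathrm{poly}(L)\le e^{3\delta L}$. Now replace $\delta$ by $\delta/3$.

(b) Let $m=k=\lfloor e^{\delta L}\rfloor$, $u=\sqrt{\log k}$ and $R=2L/u$. Take $a_i=e_i$ and $w_i=-Re_i$. Except with probability $\Phi(u)^k\le e^{-L}$, some coordinate of $x$ is below $-u$. In that case the gate selects a positive coordinate with probability at most $ke^{-Ru}\le e^{-L}$. So we may take $P_0=\mathcal N(0,\sigma^2)$.

(c) Use the templates of Lemma 1 and $n=\lceil50L\rceil$ blocks, so that $\Phi(2)^n\le e^{-L}$. Then $R$, $T$ and $k$ are polynomial in $L$. Applying $g$ and adding noise does not increase total variation, so Lemma 3(a) applies.

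In each case, $N$ samples from $P_V$ are within $CNe^{-L}$ of $N$ samples from $\gamma_d\otimes P_0$. Under the latter law the estimator is independent of $V$, and (3) applies. ∎

### C.2 Proof of Theorem 2

We may assume $2k<d$. Let $\mathcal T=\mathbb E[e^{\lambda y}\mathcal S_2(x)]$. Stein's identity gives

$$\mathcal T=e^{\lambda^2\sigma^2/2}\sum_i\mathbb E\,\nabla^2\big(p_i(x)\,e^{\lambda g(\langle a_i,x\rangle)}\big).$$

Let $\bar w$ and $\Sigma$ be the mean and covariance of $w_z$ given $x$. Then $\|w_i-\bar w\|\le2R$ and $\operatorname{tr}\Sigma\le R^2$. The $i$-th Hessian above is

$$p_i\,e^{\lambda g}\big[(\lambda g'a_i+w_i-\bar w)^{\otimes2}-\Sigma\big].$$

For ReLU, the kink adds a nonnegative measure times $a_ia_i^\top$. In both cases $\mathcal T$ has rank at most $2k$.

A Gaussian shift gives $\mathbb E[p_i(x)e^{t\langle a_i,x\rangle}]=e^{t^2/2}\,\mathbb E[p_i(x+ta_i)]$. Since $\log p_i$ is $2R$-Lipschitz, we obtain

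$$e^{t^2/2-2Rt}\le\mathbb Ee^{tS}\le e^{t^2/2+2Rt},\qquad t\ge0 . \tag{6}$$

By Cauchy–Schwarz and (6), $\mathbb E\|e^{\lambda y}\mathcal S_2(x)\|_F^2\le d^2e^{O((1+\sigma^2)\lambda^2)}$. By Chebyshev's inequality, the empirical matrix is within $1/d$ of $\mathcal T$ with probability at least $0.9$.

On this event, all the discarded eigenvalues have absolute value at most $1/d$. Let $\Pi$ be the projection onto $E^\perp$. Then $\|\Pi\mathcal T\Pi\|\le2/d$, and so $\operatorname{tr}(\Pi\mathcal T)\le2$.

Suppose that $\|\Pi a_i\|>\varepsilon$ for every $i$. Where $g'=1$, the trace of $\Pi$ against the bracket is at least $(5R-2R)^2-R^2=8R^2$. Where $g'=0$, it is at least $-R^2$, and $e^{\lambda g}=1$. By (6),

$$\mathbb E[e^{\lambda S}\mathbf 1\{S>0\}]\ge e^{5/2}-1\ge1 .$$

Hence $\operatorname{tr}(\Pi\mathcal T)\ge7R^2$, a contradiction. ∎

### C.3 Proof of Corollary 1

The first claim is Theorem 2.

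To rule out $d^A$ samples, apply Theorem 1(a) or (b) with $L=(A+1)\log d$ and $\delta=1/(2A+2)$. Then $k\le\sqrt d$, the gating norms are $O_A(\sqrt{\log d})$, and the success probability is $O(1/d)$.

To rule out $(dk)^Ae^{o(R^2)}$ samples, take $d=600k$, $\delta=1/(4A)$ and $R=C\sqrt L$. The sample size is then at most $e^{L/2+o(L)}$.

In both cases, an arbitrarily small perturbation ensures Assumption 3(a). ∎

### C.4 Proof of Theorem 3

Use the construction of Theorem 1(c) with $4L$ in place of $L$. It does not depend on $g$ or $\sigma$. Lemma 3 gives the bounds on $k$, $R$ and the separation. Note also that $m\ge600L$.

(a) Let $P_0$ be the law of $g(S)+\sigma Z$ for $S\sim Q$. Apply Lemma 5 with Lebesgue measure and

$$\theta=\tfrac12,\qquad\tau=e^{-L},\qquad\mathcal Y=[-2-\sqrt{8L},\,2+\sqrt{8L}].$$

By Lemmas 1 and 3(b), the law of $(x',y)$ is within $O(e^{-4L})$ of $\gamma_m\otimes P_0$. Equivalently, $\tilde\Delta$ has $L^1$ norm $O(e^{-4L})$.

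The law $Q$ has mass $O(e^{-4L})$ outside $[-1,1]$. Both label laws therefore have mass $O(e^{-4L})$ outside $\mathcal Y$.

All the label densities are bounded by $1/\sigma\le e^L$. It follows that

$$\|\Delta\|^2\le2e^L,\qquad\|\tilde\Delta\|^2=O(e^{-3L})\le\frac{\tau^2}{8\Lambda}.$$

By Lemmas 4 and 5, the success probability is at most $2(qe^{4L}+1)e^{-d/64}$. Since $d\ge600m\ge600^2L$, this is at most $(q+1)e^{-d/100}$.

(b) Let $\pi(v)=\mathbb P[\,|y-\langle v,x\rangle|\le\sigma\,]$. The most likely expert has $\pi(a_i)\ge\mathbb P[|Z|\le1]/k\ge0.68/k$. If $v$ is farther than $\varepsilon$ from every regressor, then

$$\pi(v)\le\sum_i\mathbb P\big[|\langle a_i-v,x\rangle+\sigma Z|\le\sigma\big]\le\frac{k\sigma}\varepsilon\le\frac1{4k}.$$

Slabs in $\mathbb R^{d+1}$ have VC dimension $O(d)$. So $O(dk^2)$ samples estimate $\pi$ uniformly to within $1/(10k)$, with probability at least $0.9$. Any maximizer of the estimate is then within $\varepsilon$ of a regressor. ∎

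### C.5 Proof of Theorem 4

Let $f$ be the sigmoid and let $D=\lceil8A\rceil$. For a polynomial $h$ on $\mathbb R^2$ of degree at most $D$, define

$$\phi_h(s)=\mathbb E\big[(h(s,Z)+h(Z,s))\,f(\varepsilon(s-Z))\big].$$

Summing over the two experts shows that, for every bounded $\psi$,

$$\mathbb E[h(x)\psi(S)]=\mathbb E[\phi_h(Z)\psi(Z)]. \tag{7}$$

The functions $\phi_h$ are continuous and form a finite-dimensional space. Since $f(t)\le e^t$, each of them tends to zero as $s\to-\infty$. No nonzero polynomial does so. Hence $H_1,H_2,H_3$ are linearly independent modulo this space in $L^1(\gamma_1)$. By duality, there are bounded functions $b_1,b_2,b_3$ with

$$\mathbb E[b_i(Z)\phi_h(Z)]=0\ \text{ for all }h,\qquad\mathbb E[b_i(Z)H_j(Z)]=\mathbf 1\{i=j\}\ \text{ for }j=1,2,3 .$$

By inverting a Vandermonde matrix, choose numbers $\beta_{ic}$ with $\sum_{c=0}^3\beta_{ic}c^j=\mathbf 1\{i=j\}$ for $1\le i\le3$ and $0\le j\le3$. For small $\eta>0$, the four functions

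$$q_c=\tfrac14+\eta\sum_{i=1}^3\beta_{ic}b_i,\qquad c=0,1,2,3,$$

are nonnegative and sum to one.

We now use the theorem of Dvoretzky et al. (1951). Given such $q_c$ and finitely many integrable functions $\phi$ on a nonatomic probability space, it provides a measurable partition $(A_c)$ with $\mathbb E[\phi\mathbf 1_{A_c}]=\mathbb E[\phi q_c]$ for all $\phi$ and $c$. Apply it to $H_1,H_2,H_3$ and a basis of the $\phi_h$, and set $g=c$ on $A_c$.

Then $\mathbb E[g(Z)^jH_i(Z)]=\eta\mathbf 1\{i=j\}$ for $1\le i,j\le3$. So $g$ is valid, with $\mathcal P_2(y)=y^2$ and $\mathcal P_3(y)=y^3-3\sigma^2y$.

On the other hand, (7) gives $\mathbb E[h(x)\mathbf 1\{g(S)=c\}]=\frac14\mathbb E[h(x)]$. Thus $\Delta(x,c)=\mathbb P[g(S)=c\,|\,x]-\frac14$ has no Hermite component of degree at most $D$.

Averaging over the noise turns a query on $(x,y)$ into a query on $(x,g(S))$. Apply Lemma 5 to the label $g(S)$, with counting measure, $\Lambda=4$ and $\theta=d^{-1/4}$. We have $\|\Delta\|^2\le1$, and $\|\tilde\Delta\|^2\le\theta^{D+1}\le d^{-2A}/32$ for large $d$. By Lemma 4, the success probability is at most

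$$64\cdot9^4\,q\,d^{2A}e^{-\sqrt d/8}+2e^{-d/64}\le(q+1)e^{-\sqrt d/10}. \qquad∎$$

## D. Proof of Lemma 1

The idea is that a theta series is almost divisible by a hyperbolic cosine, and that the quotient has nonnegative coefficients.

Let $\beta=1/(2Lr)$. For $j\in\mathbb Z$, define

$$I_j=\bigcup_{i\ge0}\big\{b\in\mathbb Z:\ (|j|+4i+1)^2\le b<(|j|+4i+3)^2\big\}.$$

For $\mathbf j\in\mathbb Z^3$ and $b\in I_{j_1}$, put $h=b+j_2^2+j_3^2$. Include the template $(L\mathbf j,-\beta h)$ whenever $h\le h_*=(2Lr)^4$.

Since $\|\mathbf j\|^2\le h$, at most $27h^{3/2}$ pairs $(\mathbf j,b)$ share a given value of $h$. The number and the sizes of the templates are therefore polynomial in $L$.

**The untruncated sum.** Fix $1\le u\le\|s\|\le r$, and let $F_\infty(s,u)$ be the sum without the restriction $h\le h_*$. Write $q=e^{-\beta u}$ and $\Theta(t)=\sum_jq^{j^2}e^{jLt}$. Summing geometric series gives

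$$G_j:=(1-q)\sum_{b\in I_j}q^b=\sum_{i\ge0}(-1)^iq^{(|j|+2i+1)^2}.$$

Hence

$$F_\infty(s,u)=\frac{\Theta(s_2)\Theta(s_3)}{1-q}\sum_jG_je^{jLs_1}.$$

For $j\ne0$, the alternating sums telescope to $G_{j-1}+G_{j+1}=q^{j^2}$. For $j=0$, we have $G_{-1}+G_1=1-\mathcal E$, where $\mathcal E=\sum_{i\in\mathbb Z}(-1)^iq^{4i^2}$. Therefore

$$2\cosh(Lt)\sum_jG_je^{jLt}=\Theta(t)-\mathcal E .$$

Recall that $\beta u\le1/(2L)$. Equation (4), with $\zeta=\mathrm i\pi$ and $4\beta u$ in place of $t$, gives $\mathcal E=\sqrt{\pi/(\beta u)}\cdot O(e^{-\pi^2L/8})$. Equation (5) gives

$$\Theta(t)=\sqrt{\pi/(\beta u)}\;e^{L^2t^2/(4\beta u)}\big(1+O(e^{-L})\big).$$

In particular, $\mathcal E=O(e^{-L})\Theta(t)$ for every real $t$. For a factor $c(u)>0$ depending only on $u$ and $L$, we conclude that

$$F_\infty(s,u)=c(u)\,e^{L^2\|s\|^2/(4\beta u)}\operatorname{sech}(Ls_1)\big(1+O(e^{-L})\big). \tag{8}$$

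**Truncation.** An omitted term is at most $e^{Lr\sqrt h-\beta h}\le e^{-\beta h/2}$. Since $\beta h_*=(2Lr)^3$, the omitted terms total at most

$$\sum_{h>h_*}27h^{3/2}e^{-\beta h/2}\le e^{-L}.$$

The term $\mathbf j=0$, $b=1$ shows that $F_\infty\ge1/e$. So (8) also holds for $F$.

**Conclusion.** The radial factor in (8) is constant on the sphere of radius $\rho$. By Archimedes' theorem, $Q_{\rho,u}$ has density proportional to $\operatorname{sech}(Ls_1)(1+O(e^{-L}))$ on $[-\rho,\rho]$. Since $\rho\ge1$, the mass of $Q$ outside this interval is $O(e^{-L})$. ∎

## E. Proof of Lemma 2

We make $Q_{\rho,u}$ a mixture of centered Gaussians. Each variance grows with $u$, while the mixing weights shift toward the smaller variances. The two effects cancel.

**Parameters.** Let $K=12\delta^{-1/2}(1+\sigma^{-2})$ and $D=\lceil K(2+\log4K)L\rceil$. Let $\alpha=\lceil\beta L\rceil$, where the constant $\beta\in(0,\frac12)$ is small enough that $(6eD/\alpha)^{2\alpha}\le e^{\delta L}$. This is possible because $\beta\log(1/\beta)\to0$ as $\beta\to0$.

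Lemma 7 gives nodes $t_j=\Theta(L)$ and coefficients with $\max b_j/\min b_j\le e^{\delta L}$, such that

$$\Psi(\nu):=\sum_jb_je^{-\nu t_j}=\nu^{-\alpha}\big(1+O(e^{-2L})\big),\qquad1\le\nu\le K . \tag{9}$$

Define

$$\kappa=\frac{2L}{u_0},\qquad\theta_j=\frac{2t_j}{u_0\kappa^2},\qquad A=\max_j\frac1{\theta_j},\qquad\omega_j=\frac{b_jt_j^{-1/2}}{\min_ib_it_i^{-1/2}},\qquad h=\frac1{\sqrt{rL}} .$$

Then $A=O(\sqrt L)$ and $1\le\omega_j=O(e^{\delta L})$. Also set

$$B=\sqrt A\,\frac r{u_0}+2\sqrt{\frac L{u_0}}+h=O(L^{1/4}).$$

**Templates.** For each $j\le D$ and each $\zeta\in\frac h{\omega_j}\mathbb Z\times h\mathbb Z\times h\mathbb Z$ with $\|\zeta\|_\infty\le B$, include the template

$$v=\Big(\sqrt{A-1/\theta_j}\,\zeta_1,\ \sqrt A\,\zeta_2,\ \sqrt A\,\zeta_3\Big),\qquad c=-\frac{\|\zeta\|^2}2-\frac{2t_j}{u_0}.$$

There are at most $e^{\delta L}\mathrm{poly}(L)$ templates, and each has size $O(\sqrt L)$.

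**Evaluating the sum.** Fix an admissible $(\rho,u)$ and a point $s$ with $\|s\|=\rho$. Put

$$\nu=2u/u_0\in[2,12\delta^{-1/2}],\qquad V_j=u\theta_j=\nu t_j/\kappa^2 .$$

For a fixed $j$, the sum over $\zeta$ is $e^{-\nu t_j}$ times a product of three one-dimensional sums. Each of these has the following form, for some $0\le A'\le A$ and $h'\le h$:

$$\sum_{\zeta\in h'\mathbb Z,\ |\zeta|\le B}e^{\sqrt{A'}\,\zeta s_i-u\zeta^2/2}=\frac{\sqrt{2\pi/u}}{h'}\,e^{A's_i^2/(2u)}\big(1+O(e^{-L})\big).$$

Without the cutoff, this is (5), because $uh'^2/2\le1/(2L)$. To handle the cutoff, note that the summand is a Gaussian function of $\zeta$ with variance $1/u$. Its center is within $\sqrt A\,r/u_0$ of the origin. Comparing the tails with integrals shows that the cutoff removes a fraction $O(e^{-2L})$ of the sum.

The weight $\omega_j$ is proportional to $b_jV_j^{-1/2}$. Therefore, for a factor $c(u)>0$ that does not depend on $s$,

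$$F(s,u)=c(u)\,e^{A\rho^2/(2u)}\sum_jb_je^{-\nu t_j}\,\mathcal N(s_1|0,V_j)\,\big(1+O(e^{-L})\big).$$

By Archimedes' theorem, $Q_{\rho,u}$ is within $O(e^{-L})$ of the mixture

$$G_u=\sum_j\frac{b_je^{-\nu t_j}}{\Psi(\nu)}\,\mathcal N(0,V_j)$$

conditioned on $[-\rho,\rho]$.

**Removing the dependence on $\rho$.** For $S\sim G_u$, equation (9) gives $\mathbb Ee^{\pm\kappa S}=\Psi(\nu/2)/\Psi(\nu)\le2^{\alpha+1}$. By Markov's inequality,

$$G_u(|S|>u_0)\le2^{\alpha+2}e^{-2L}=O(e^{-L}). \tag{10}$$

Since $\rho\ge u_0$, the conditioning changes $G_u$ by $O(e^{-L})$.

**Removing the dependence on $u$.** If $\xi^2\le4L/\sigma^2$, then $\nu(1+\xi^2/(2\kappa^2))\le K$. For such $\xi$, (9) shows that the characteristic function of $G_u$ is

$$\frac{\Psi\big(\nu(1+\xi^2/(2\kappa^2))\big)}{\Psi(\nu)}=\Big(1+\frac{\xi^2}{2\kappa^2}\Big)^{-\alpha}+O(e^{-2L}).$$

The main term does not involve $u$.

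Let $P_0=G_{u_0}*\mathcal N(0,\sigma^2)$. The noise multiplies each characteristic function by $e^{-\sigma^2\xi^2/2}$, whose integral over $\xi^2>4L/\sigma^2$ is $O(e^{-2L})$. By Fourier inversion, the densities of $G_u*\mathcal N(0,\sigma^2)$ and $P_0$ differ by $O(e^{-2L})$ everywhere. By (10), both laws have mass $O(e^{-L})$ outside an interval of length $O(\sqrt L)$. Their distance is therefore $O(e^{-L})$. ∎

## F. Proof of Lemma 3

### F.1 Choice of the designs

The norm bounds follow from (2). Let $\mathcal U$ be the design of Lemma 6. Set $\mathcal U_i=O_i\,\mathcal U\,O_0$, where $O_0,\dots,O_J$ are independent Haar rotations. Each $\mathcal U_i$ is a $T$-design, and $k=nJ|\mathcal U|$.

We bound the probability that two regressors are within distance $t<1$.

- Regressors in different blocks are orthogonal.
- Regressors in the same block with different templates are independent and uniform on the sphere. The probability is $t^2/4$.
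- For the same block and template, the distance is $\|(U-U')b\|$, where $b=O_0e_1$ is uniform. This equals $\|U-U'\|$ times the sine of the angle between $b$ and the axis of $U^\top U'$. The probability is $O(t^2T^2)$.

A union bound gives a choice with separation $\Omega(1/(kT))$.

### F.2 The ideal model

In the *ideal model*, $U$ in (2) ranges over all of $SO(3)$ with Haar measure. For Haar $U$, the vector $U^\top x_\ell$ is uniform on a sphere. So, given $x$ and the selected block $\ell$, the pre-activation has law $Q_{\|x_\ell\|,u_\ell}$.

Let $\mathcal B=\{x:\max_\ell\|x_\ell\|\le r\}$. A Chernoff bound gives $\mathbb P[x\notin\mathcal B]\le3ne^{-9L/4}\le e^{-L}$. By the choice of $n$, some block has $u_\ell\ge2u_0$ except with probability $e^{-L}$.

On $\mathcal B$, the average of $e^{\langle w,x\rangle}$ over block $\ell$ lies between $e^{Mu_\ell-R_0r}$ and $e^{Mu_\ell+R_0r}$. When both events hold, the blocks with $u_\ell<u_0$ therefore have total probability at most

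$$n\,e^{-Mu_0+2R_0r}=ne^{-2L}\le e^{-L}.$$

So the selected block is admissible except with probability $3e^{-L}$. This proves (a) for the ideal model. It also proves (b) with $x$ in place of $x'$, and hence (b) itself. It remains to compare the finite model with the ideal one.

### F.3 Comparison with the finite model

Let $\Gamma=Rr$, and note that $\Gamma\ge2L$. Define

$$\Omega=\{\zeta\in\mathbb C^3:\ \|\operatorname{Re}\zeta\|\le4r,\ \|\operatorname{Im}\zeta\|\le1/R\}.$$

**Claim.** Suppose that $f$ is holomorphic near $\Omega$ and $|f|\le e^{8\Gamma}$ on $\Omega$. Then for $\|s\|\le r$,

$$\Big|\frac1{|\mathcal U_i|}\sum_{U\in\mathcal U_i}f(Us)-\int f(Us)\,dU\Big|\le e^{-10\Gamma}. \tag{11}$$

The same bound holds with $U^\top$ in place of $U$.

To prove this, let $t=1/(4\Gamma)$. The product of three Bernstein ellipses with semi-axes $r\cosh t$ and $r\sinh t$ lies in $\Omega$. By Cauchy's estimate, the Chebyshev coefficient of $f$ on $[-r,r]^3$ with multi-index $\mathbf j$ is at most $8e^{8\Gamma-t|\mathbf j|}$ in absolute value. Truncating at total degree $T\ge\Gamma^3$ leaves a uniform error of at most

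$$8e^{8\Gamma}e^{-tT/2}(1-e^{-t/2})^{-3}\le8(16\Gamma)^3e^{8\Gamma-\Gamma^2/8}\le\tfrac12e^{-10\Gamma}.$$

The design integrates the truncated series exactly, which proves the claim.

**Normalizers.** Let $\mathbb E_{\rm fin}$ denote the uniform average over $(\ell,i,U)$ in the finite model, and let $\mathbb E_{\rm id}$ denote the same average with Haar $U$. Put

$$\hat{\mathcal Z}(x)=\mathbb E_{\rm fin}\,e^{\langle w,x\rangle},\qquad\mathcal Z(x)=\mathbb E_{\rm id}\,e^{\langle w,x\rangle}.$$

On $\mathcal B$ we have $\mathcal Z\ge e^{-\Gamma}$ and $e^{(c_i+M)u_\ell}\le e^\Gamma$. Applying (11) to $f(\zeta)=e^{\langle v_i,\zeta\rangle}$ gives

$$|\hat{\mathcal Z}/\mathcal Z-1|\le e^{-8\Gamma}\quad\text{on }\mathcal B . \tag{12}$$

**Proof of (a).** For large $L$, we have $1/R\le\min(\sigma,1)$. Both activations are holomorphic with $|g'|\le1$ on the strip $|\operatorname{Im}\zeta|\le1$. Hence $|\operatorname{Im}g(\zeta_1)|\le\sigma$ on $\Omega$. For every $y$, (11) therefore applies to

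$$f(\zeta)=\sigma\,e^{\langle v_i,\zeta\rangle}\,\mathcal N(y\,|\,g(\zeta_1),\sigma^2).$$

Together with (12), this shows that for $x\in\mathcal B$ the two conditional densities of $y$ differ by at most $2e^{-8\Gamma}/\sigma$. Both have mass at most $e^{-L}$ outside $|y|\le r+\sigma\sqrt{2L}$. The two joint laws are thus within $O(e^{-L})$.

**Proof of (b).** Fix a measurable $\psi$ with $|\psi|\le1$. Given $x'$, the input has density $\prod_\ell K_\ell(x_\ell)$, where

$$K_\ell(\zeta)=\pi^{-3/2}\exp\Big(-\sum_{j=1}^3\big(\zeta_j-x'_{\ell,j}/\sqrt2\big)^2\Big).$$

In the ideal model,

$$\mathbb E[\psi(x',S)\mathbf 1_{\mathcal B}(x)\,|\,x']=\mathbb E_{\rm id}\int_{\mathcal B}\psi(x',\langle a,x\rangle)\,\frac{e^{\langle w,x\rangle}}{\mathcal Z(x)}\prod_{\ell'}K_{\ell'}(x_{\ell'})\,dx . \tag{13}$$

By (12), the corresponding expectation in the finite model is within $e^{-8\Gamma}$ of (13) with $\mathbb E_{\rm fin}$ in place of $\mathbb E_{\rm id}$.

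Fix $\ell$, $i$ and the other blocks $x_{-\ell}$, and substitute $x_\ell=Us$. The ball of radius $r$ is rotation invariant, so the integral over $x_\ell$ becomes

$$\int_{\|s\|\le r}\psi(x',s_1)\,e^{\langle v_i,s\rangle}f(Us)\,ds,\qquad f(\zeta)=\frac{e^{(c_i+M)\zeta_1}K_\ell(\zeta)}{\mathcal Z(\zeta,x_{-\ell})}.$$

The rotation now appears only inside $f$, so no smoothness of $\psi$ is needed.

On $\Omega$, every exponential in $\mathcal Z$ has argument in $[-1,1]$ and modulus at least $e^{-4\Gamma}$. Hence $|\mathcal Z|\ge e^{-4\Gamma}\cos1$. Also $|K_\ell|\le e\,\pi^{-3/2}<\cos1$. So $f$ is holomorphic near $\Omega$ and bounded there by $e^{8\Gamma}$.

By (11), the two averages of the last integral differ by at most $\frac43\pi r^3e^{\Gamma}e^{-10\Gamma}\le e^{-L}$. Integrate over $x_{-\ell}$ and $x'$, average over $\ell$ and $i$, and add the contribution of $\mathcal B^c$. The two expectations of $\psi(x',S)$ differ by $O(e^{-L})$, uniformly in $\psi$. ∎
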